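\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathbf T}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Q}{\overline\Phi}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1}\ }

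\title{A Polynomial-Time Approximation Scheme for\\ Testable Learning of General Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testable learning of general halfspaces with adversarial label noise. For every constant $\gamma>0$, we give a tester-learner that runs in time $\poly(d/\eps)$, has error $(1+\gamma)\,\opt+\eps$, and accepts every log-concave marginal on $\R^d$. For the Gaussian marginal we obtain the same guarantee with a hypothesis that is itself a halfspace. The best error previously known in polynomial time was $\widetilde O(\opt)+\eps$, even for the Gaussian, with a tester that has to know the target marginal. Our guarantee also improves on what was known without the testing requirement. The main tool is a procedure that replaces an unknown linear form by a linear form from a known subspace of constant dimension plus an independent Gaussian.
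\end{abstract}

\section{Introduction}

A halfspace is a classifier $x\mapsto\mathrm{sign}(v\cdot x-t)$ on $\R^d$. It is \emph{homogeneous} if $t=0$, and we speak of \emph{general} halfspaces when $t$ is unrestricted. With adversarial label noise, a learner must compete with $\opt$, the least error of a halfspace. This is intractable for arbitrary marginals, under complexity assumptions~\cite{Dan16}. For Gaussian and log-concave marginals, error $\opt+\eps$ is attainable in time polynomial in $d$ for each fixed $\eps$~\cite{KKMS08}, but there is strong evidence that the exponent has to grow with $1/\eps$~\cite{DKPZ21,DKR23}. In time $\poly(d/\eps)$ one therefore aims for error $C\,\opt+\eps$ with $C$ as small as possible. A constant $C$ was obtained for homogeneous halfspaces in~\cite{ABL17}, for general halfspaces under the Gaussian in~\cite{DKS18}, and recently for general halfspaces under log-concave marginals by Zheng~\cite{Zhe26}. Every $C>1$ is known to be attainable for homogeneous halfspaces on the sphere and under the Gaussian~\cite{Dan15,DKK21}.

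These guarantees rest on an assumption about the marginal that cannot be verified from polynomially many samples. Rubinfeld and Vasilyan proposed that the learner should instead check whatever it needs, and refuse to answer if the check fails. We use the version of their model in which a whole family of marginals must be accepted.

\begin{definition}[Testable Learning~\cite{RV23,GKSV23}]
Let $\mathcal D$ be a family of distributions on $\R^d$. A \emph{tester-learner} for halfspaces with respect to $\mathcal D$, with error $f(\opt)+\eps$ and failure probability $\tau$, receives i.i.d.\ samples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$. It either rejects or outputs a hypothesis $h$, subject to two conditions.
\begin{itemize}
\item (Completeness) If the marginal $D_x$ belongs to $\mathcal D$, it rejects with probability at most $\tau$.
\item (Soundness) For every $D$, it outputs an $h$ with $\Pr_D[h(x)\ne y]>f(\opt)+\eps$ with probability at most $\tau$.
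\end{itemize}
\end{definition}

Moment matching gives Gaussian tester-learners with error $\opt+\eps$ in time $d^{\poly(1/\eps)}$~\cite{RV23,GKK23}. For homogeneous halfspaces, error $O(\opt)+\eps$ is attainable in polynomial time~\cite{DKK23,GKSV24,GKSV23}. The first polynomial-time result for general halfspaces is due to Diakonikolas, Kane, Liu and Zarifis~\cite{DKLZ24}, who obtained error $\widetilde O(\sqrt\opt)+\eps$ for the Gaussian. They asked for error $O(\opt)+\eps$, and for marginals beyond the Gaussian.

The strongest subsequent results are those of Diakonikolas, Kane and Ma~\cite{DKM26}. For a single log-concave marginal that is known to the tester, they obtain error $\widetilde O(\opt)+\eps$ in polynomial time, and error $(1+\gamma)\opt+\eps$ in time $\poly_\gamma(d)\,2^{\mathrm{polylog}_\gamma(1/\eps)}$. Related quasi-polynomial algorithms are known for multi-index models~\cite{DIKM26} and for testable learning with Massart noise~\cite{DIKL26}. To our knowledge, no constant factor was known for testable learning in polynomial time, even for the Gaussian. This leaves the following question.
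\begin{center}
\emph{Which approximation factors can a $\poly(d/\eps)$ time tester-learner achieve\\ for general halfspaces, and which marginals can it accept?}
\end{center}
We show that it can achieve every factor above one while accepting all log-concave marginals.

\begin{theorem}[Testable Learning under Log-Concave Marginals]\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for all $\eps,\tau\in(0,1)$, general halfspaces have a tester-learner with respect to the family of all log-concave distributions on $\R^d$, with error
\[(1+\gamma)\,\opt+\eps\]
and failure probability $\tau$. It uses $N=(2d/\eps)^{C_\gamma}\log(2/\tau)$ samples and $\poly(N)$ time. Its hypothesis is a decision tree of depth $O(\gamma^{-2}\log(2/\eps))$ with a halfspace at each internal node.
\end{theorem}

The algorithm of~\cite{DKLZ24} is proper, that is, it outputs a halfspace. In their setting we can keep this property.

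\begin{theorem}[Proper Testable Learning under Gaussian Marginals]\label{thm:proper}
With respect to $\N(0,I)$, there is a tester-learner with the error and complexity guarantees of Theorem~\ref{thm:main} whose hypothesis is a halfspace.
\end{theorem}

By the lower bounds cited above, one should not expect to replace $1+\gamma$ by $1$ in either theorem. Theorem~\ref{thm:main} uses the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture~\cite{BKL26,BK26,SZ26}, and does so only for completeness. Theorem~\ref{thm:proper} does not need it. The constant $C_\gamma$ is very large; see Section~\ref{sec:remarks}.

\subsection{Where the known approaches stop}

\noindent{\bf Rare Labels}\ The algorithm of~\cite{DKM26} recursively cuts space into convex regions, using directions in which the moments of a subpopulation differ from those of the marginal. If the subpopulation has mass $\eps$, spectral methods confine such a direction only to a subspace of dimension $\mathrm{polylog}(1/\eps)$. Searching that subspace is what makes the running time quasi-polynomial.

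\runin{Certifying Anti-Concentration}
Suppose a constant fraction of the data lies extremely close to an unknown hyperplane and is labeled by its side. Low-degree moments do not see the correlation between these points and their labels, yet a $(1+\gamma)$-approximation must either exploit it or reject. A tester with a known target can exclude this situation by comparing moments with the target. Ours has no target to compare with. The hypercontractivity certificates of~\cite{GKSV23} only bound the mass near a hyperplane away from one, and the stronger certificates of~\cite{BKRTV24} take quasi-polynomial time.

\subsection{Overview of Techniques}

\noindent{\bf Reduction to Weak Learning}\ Like~\cite{DKM26}, we partition space into convex cells, since conditioning on such a cell preserves log-concavity. We use the partition itself as the hypothesis and analyze it with the top-down boosting potential of Kearns and Mansour~\cite{KM99}; see~\cite{KS05} for its use with noisy labels. It then suffices to solve the following problem in each cell. If some halfspace has at most $1-\gamma$ times the error of the best constant, find a halfspace whose probabilities under the two label classes differ by $\Omega(\gamma)$.

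\runin{Finding a Surrogate Subspace}
We produce polynomially many subspaces of constant dimension. For the unknown normal $v$, one of them, $V$, has the property that $(v\cdot x,y)$ is distributed almost like $(P_Vv\cdot x+\|v-P_Vv\|Z,\,y)$, where $Z$ is an independent Gaussian. For a Gaussian marginal this is essentially the dimension reduction of~\cite{DKK21}. In general $V$ must also capture the non-Gaussian part of $v\cdot x$, and there may be $d$ orthogonal non-Gaussian directions, as for the cube.

We test the Poincar\'e inequality on polynomials of constant degree. This bounds the flattenings of the cumulant tensors. (The Poincar\'e inequality was used to certify moments in~\cite{KS17}, and isoperimetry is combined with moment tensors in~\cite{DKM26}. The Appell polynomials in our argument also appear in the proof of the KLS conjecture in~\cite{BK26}.) We then use the random contractions of Ma, Shi and Steurer~\cite{MSS16}: with inverse-polynomial probability, contracting the cumulants with a scaled Gaussian vector approximates contracting them with $v$. Anti-concentration of $v\cdot x$ then reduces to a test inside $V$.

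\runin{Handling a Rare Label}
A surrogate has constant additive error, which can far exceed the mass of the rare label. If that label has heavy tails in some direction, a semidefinite program finds a good split. Otherwise the target halfspace lies at bounded distance from the mean and still has tiny mass. This forces the Gaussian part of the surrogate to be small. Hence $v$ is close to $V$, and $V$ supplies a good split.

\runin{Proper Learning}
For the Gaussian we find a reference halfspace near the target and compute a surrogate in a band around it, following the localization scheme of~\cite{ABL17,Dan15}. As in~\cite{DKLZ24}, the reference comes from points with the rare label. Their mean is sensitive to noise, so we average just $O(\log(1/\eps))$ of them, after projecting onto $O(\log(1/\eps))$ dimensions. With probability $\poly(\eps)$ all of these points lie in the target halfspace, and Maurey's sampling argument~\cite{Pis81} shows that their average is not too far from the origin.

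\subsection{Preliminaries}

We identify a classifier with the set on which it equals $+1$. Halfspaces may be closed or open, and include $\emptyset$ and $\R^d$. We write $D(A)$ for the probability of an event, $D|A$ for the conditional law, and $D_\pm$ for the law of $x$ given $y=\pm1$. Let $\err(h)=D(h(x)\neq y)$, and let $\opt=\opt(D)$ be its infimum over halfspaces. The infimum is unchanged if we allow only the sets $\{v\cdot x\ge t\}$ with $\|v\|=1$.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $P_V$ is the orthogonal projection onto $V$. For a symmetric tensor $\T$ of order $j$, $\T(u,w,\dots)$ is its contraction with the listed vectors and $\T^\flat$ is its $d\times d^{j-1}$ flattening. We write $\N$ for $\N(0,I)$. Throughout, $Z\sim\N(0,1)$ is independent of everything else, with density $\varphi$ and tail $\Q(z)=\Pr[Z\ge z]$. A distribution is \emph{$\theta$-isotropic} if $\|\E x\|\le\theta$ and $\|\Cov(x)-I\|\le\theta$. It is \emph{log-concave} if it has a log-concave density, a property preserved by surjective affine maps and by conditioning on convex sets.

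\begin{fact}\label{fact:lc}
Let $x$ be log-concave and let $q$ be a polynomial of degree at most $k$.
\begin{enumerate}
\item[(a)] \cite{LV07} For $u\ne0$, the density of $u\cdot x$ is at most $\Var(u\cdot x)^{-1/2}$.
\item[(b)] \cite{CW01} $\E q^4\le O_k(1)(\E q^2)^2$.
\item[(c)] \cite[Theorem 1.1]{BKL26} $\Var\,q\le C_{\rm P}\|\Cov(x)\|\,\E\|\nabla q\|^2$ for a universal constant $C_{\rm P}\ge1$.
\end{enumerate}
\end{fact}

We count arithmetic operations on reals and write $\poly_\xi(n)$ for $(2n)^{O_\xi(1)}$. Every subroutine uses fresh samples and has a failure parameter $\delta$. Its cost is polynomial in $1/\delta$, a dependence we suppress, and ``with high probability'' means with probability $1-\delta$. A subroutine \emph{accepts} a marginal if, whatever the labels, with high probability it does not reject. It \emph{guarantees} a property if, for every $D$, with high probability it rejects or the property holds. When a subroutine rejects, so does its caller. We make polynomially many calls, nested to bounded depth, so inverse-polynomial values of $\delta$ give total failure probability $1/10$. Conditional laws are sampled by rejection, with a cap on the number of draws, and only for events whose probability has been checked to be at least inverse-polynomial.

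We use three standard tools. First, by the VC inequality, $\poly(d/\xi)$ samples estimate to within $\xi$ the probabilities of all events defined by the label and a constant number of linear or quadratic inequalities. Second, over a family of such events with a constant number of real parameters, empirical probabilities can be optimized in polynomial time by enumerating sign patterns~\cite{BPR06}. This covers halfspaces whose normal lies in a given subspace of constant dimension. Third, a sample $S$ of size $\poly_k(d/\theta)$ from a log-concave distribution satisfies, with high probability,
\begin{equation}\label{eq:gram}
(1-\theta)\E q^2\le\E_Sq^2\le(1+\theta)\E q^2\qquad\text{for all $q$ of degree at most $k$.}
\end{equation}
Indeed, take an orthonormal basis of these polynomials, of size $n\le(d+1)^k$. By Fact~\ref{fact:lc}(b), its empirical Gram matrix has expected squared Frobenius distance $O_k(n^2/|S|)$ from the identity.

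\section{Testable Learning of General Halfspaces to Error \texorpdfstring{$(1+\gamma)\,\opt$}{(1+gamma) opt}}

This section proves Theorem~\ref{thm:main}. The proof is built on the following notion.

\begin{definition}[Surrogate Subspace]
Let $v$ be a unit vector and $V$ a subspace, and put $u=P_Vv$ and $s=\|v-u\|$. We call $V$ a \emph{$\xi$-surrogate} for $v$ under $D$ if for all $t\in\R$ and $b\in\{\pm1\}$,
\[\big|\Pr[v\cdot x\ge t,\ y=b]-\Pr[u\cdot x+sZ\ge t,\ y=b]\big|\le\xi .\]
\end{definition}

Section~\ref{sec:weak} derives a weak learner from surrogates, Section~\ref{sec:find} shows how to find them, and Section~\ref{sec:boost} builds the decision tree.

\subsection{Surrogate Subspaces and Weak Learning}\label{sec:weak}

\begin{proposition}[Surrogate Search]\label{prop:find}
For every $\xi\in(0,1)$ there are $\theta>0$ and a $\poly_\xi(d)$ time algorithm as follows. Given samples from $D$ and a unit vector $e$, it rejects or returns a list of subspaces, each of dimension $O_\xi(1)$ and containing $e$. It accepts every $\theta$-isotropic log-concave marginal. For each fixed unit vector $v$, it guarantees that
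\begin{enumerate}
\item[(a)] the list contains a $\xi$-surrogate for $v$;
\item[(b)] $D(v\cdot x\in J)\le4|J|+\xi$ for every interval $J$;
\item[(c)] $D(|w\cdot x|\ge T)\le2/T^2+\xi$ for all unit vectors $w$ and all $T>0$.
\end{enumerate}
\end{proposition}

The vector $e$ matters only for Theorem~\ref{thm:proper}. We also need to detect heavy tails. The next lemma, proved in Appendix~\ref{app:weak}, uses a relaxation and Gaussian rounding of the kind familiar from heavy-tailed mean estimation~\cite{DL22}.

\begin{lemma}[Heavy Direction]\label{lem:heavy}
Given $\alpha\in(0,1)$, $T>0$ and samples from any distribution $P$ on $\R^d$, one can compute in time $\poly(d/\alpha)$ a unit vector $w$ such that, with high probability, the following holds. If $P(|v\cdot x|\ge T)\ge\alpha$ for some unit $v$, then $P(|w\cdot x|\ge T\sqrt\alpha/12)\ge\alpha/6$.
\end{lemma}

The \emph{advantage} of a halfspace $h$ is $|D_+(h)-D_-(h)|$.

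\begin{proposition}[Weak Tester-Learner]\label{prop:weak}
Let $\gamma,\beta\in(0,1)$ and suppose $p:=\min_bD(y=b)\ge\beta$. There is a $\poly_\gamma(d/\beta)$ time algorithm that rejects or returns a halfspace $h$. It accepts every log-concave marginal. It guarantees that, if $\opt<(1-\gamma)p$, then $h$ has advantage at least $\gamma/200$.
\end{proposition}

\begin{proof}
Set
\[T=1000/\gamma,\qquad r=\gamma/64,\qquad p_0=\tfrac1{10}\Q\big(T(T+3)/r\big)\le\gamma/100,\qquad\xi=\gamma p_0/4 .\]
Change coordinates so that a preliminary sample has mean zero and identity covariance, and reject if its covariance is singular. By~\eqref{eq:gram} with $k=1$, a log-concave marginal becomes $\theta$-isotropic, for the $\theta$ of Proposition~\ref{prop:find}. Run that proposition, and apply Lemma~\ref{lem:heavy} to both $D_+$ and $D_-$ with parameters $\gamma/4$ and $T$. The \emph{candidates} are the halfspaces whose normal lies in a listed subspace or is parallel to one of the two directions found. Return the candidate of largest empirical advantage, using estimates uniformly accurate to $\gamma/400$. Completeness and the time bound follow. It remains to exhibit a candidate of advantage at least $\gamma/100$.

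By symmetry assume $p=D(y=1)\le1/2$, so that $D_-(A)\le2D(A)$ for every set $A$. Fix $g=\{v\cdot x\ge t\}$ with $\|v\|=1$ and $\err(g)<(1-\gamma)p$. Since $\err(g)=p-\E[y\mathbf 1_g]$, we have
\[\E[y\mathbf 1_g]\ge\gamma p,\qquad D_+(g)\ge\gamma,\qquad D(g)\le2p .\]
Let $V$ be a listed $\xi$-surrogate for $v$, and let $X'=u\cdot x+sZ$ be as in the definition.

\runin{Case I: $p\ge p_0$.}
Here $\E[y\mathbf 1\{X'\ge t\}]\ge\gamma p-2\xi\ge\gamma p/2$. Fixing a suitable value of $Z$ gives a candidate $h$ with $pD_+(h)-(1-p)D_-(h)\ge\gamma p/2$. As $1-p\ge p$, its advantage is at least $\gamma/2$.

\runin{Case II: $D_+(|v'\cdot x|\ge T)\ge\gamma/4$ for some unit $v'$.}
Let $w$ be the direction found for $D_+$. One of the two candidates $h=\{\pm w\cdot x\ge T\sqrt\gamma/24\}$ has $D_+(h)\ge\gamma/48$. By (c), $D_-(h)\le2304/(T^2\gamma)+2\xi\le\gamma/100$. The advantage is at least $\gamma/48-\gamma/100\ge\gamma/100$.

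\runin{Case III: neither of the above.}
Since $D_+(g)\ge\gamma$ and Case II fails, $t<T$. By (c) and $\|u\|\le1$, we have $D(u\cdot x\ge-3)\ge1/2$. If $s>0$, it follows that
\[\tfrac12\Q\big((T+3)/s\big)\le\Pr[X'\ge t]\le D(g)+2\xi\le4p_0 .\]
The choice of $p_0$ now gives $s<r/T$, which also holds if $s=0$. Consider the candidate $h=\{u\cdot x\ge t-r\}$. Every $x\in g\setminus h$ satisfies $(v-u)\cdot x>r>sT$. Since Case II fails, $D_+(h)\ge3\gamma/4$. On the other hand, (a) and (b) give
\[\tfrac12D(h)\le\Pr[X'\ge t-r]\le D(v\cdot x\ge t-r)+2\xi\le2p_0+4r+3\xi .\]
Hence $D_-(h)\le8p_0+16r+12\xi\le\gamma/2$, and the advantage is at least $\gamma/4$.
\end{proof}

\subsection{Finding a Surrogate Subspace}\label{sec:find}

We now prove Proposition~\ref{prop:find}. Let $S$ be the empirical distribution of a labeled sample and put $\Lambda=6C_{\rm P}$. The main test is
\begin{equation}\label{eq:poincare}
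\Var_S\,q\le\Lambda\,\E_S\|\nabla q\|^2\qquad\text{for all polynomials $q$ of degree at most $k$.}
\end{equation}
Both sides are quadratic forms in the coefficients of $q$, so the test asks whether one matrix of order at most $(d+1)^k$ is positive semidefinite. Let $\psi(z)=\ln\E_Se^{z\cdot x}$, and define the symmetric tensors
\[\kappa_j=\nabla^j\psi(0),\qquad A_j(x)=\nabla_z^j\,e^{z\cdot x-\psi(z)}\big|_{z=0},\qquad Y_j=\E_S[yA_j(x)] .\]
The $\kappa_j$ are the cumulants of $S$, and the $A_j$, which have degree $j$ in $x$, are its Appell polynomials. For $j\le k$ all three can be computed from the moments of $S$ in time $|S|\,\poly_k(d)$.

\begin{lemma}[Bounded Flattenings]\label{lem:flat}
There is $\Gamma=\Gamma(k)$ such that~\eqref{eq:poincare} implies the following. For $1\le j\le k$, $\|Y_j\|_F\le\Gamma$. For $3\le j\le k$, both the $d\times d^{j-1}$ and the $d^2\times d^{j-2}$ flattenings of $\kappa_j$ have spectral norm at most $\Gamma$.
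\end{lemma}

\begin{proof}
Let $\T$ be a symmetric tensor of order $j\ge1$. The generating function shows that $A_0=1$, that $\E_SA_j=0$, and that $\partial_i\langle A_j,\T\rangle=j\langle A_{j-1},\T(e_i)\rangle$ for the standard basis vectors $e_i$. By~\eqref{eq:poincare} and induction,
\[\E_S\langle A_j,\T\rangle^2\le\Lambda j^2\sum_i\E_S\langle A_{j-1},\T(e_i)\rangle^2\le c_j^2\|\T\|_F^2,\qquad c_j:=\Lambda^{j/2}j!\,.\]
By duality, $\|\E_S[fA_j]\|_F\le c_j(\E_Sf^2)^{1/2}$ for every function $f(x,y)$. Taking $f=y$ bounds $Y_j$.

Next, $\E_S[e^{z'\cdot x-\psi(z')}e^{z\cdot x-\psi(z)}]=e^{\psi(z+z')-\psi(z)-\psi(z')}$. Differentiating once and twice at $z'=0$ gives
\begin{align*}
\E_S[A_1e^{z\cdot x-\psi(z)}]&=\nabla\psi(z)-\nabla\psi(0),\\
\E_S[A_2e^{z\cdot x-\psi(z)}]&=\nabla^2\psi(z)-\nabla^2\psi(0)+(\nabla\psi(z)-\nabla\psi(0))^{\otimes2}.
\end{align*}
Differentiate $j$ times at $z=0$ and contract with $\T$. Writing $\T^{(i)}$ for $\T$ arranged as a $d^i\times d^{j-i}$ matrix, we get
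\begin{align*}
\kappa_{j+1}(\cdot,\T)&=\E_S[A_1\langle A_j,\T\rangle],\\
\kappa_{j+2}(\cdot,\cdot,\T)&=\E_S[A_2\langle A_j,\T\rangle]-\sum_{i=1}^{j-1}\binom ji\kappa_{i+1}^\flat\T^{(i)}(\kappa_{j-i+1}^\flat)^\top .
\end{align*}
The cumulants are symmetric, so the norms of their flattenings are attained on symmetric $\T$. The first identity thus gives $\|\kappa_{j+1}^\flat\|\le c_1c_j$. The second then gives $\|\kappa_{j+2}(\cdot,\cdot,\T)\|_F\le\big(c_2c_j+\sum_i\binom jic_1^2c_ic_{j-i}\big)\|\T\|_F$.
\end{proof}

To pass from moments to probabilities we use a standard principle (compare~\cite{KKM13,GKK23}). Appendix~\ref{app:weak} proves the form we need.

\begin{lemma}[From Moments to Tails]\label{lem:moments}
For all $B\ge1$ and $\xi\in(0,1)$ there are an even $k\ge4$ and $\zeta\in(0,1)$ as follows. Let $\mu,\mu'$ be nonnegative measures on $\R$. Suppose that for $0\le j\le k$ their $j$-th absolute moments are at most $B^jj!$ and their $j$-th moments differ by at most $\zeta$. Then $\mu[t,\infty)\le\mu'[t-\xi,\infty)+\xi$ for every $t$.
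\end{lemma}

Put $\xi'=\xi/60$, and take $k,\zeta$ from Lemma~\ref{lem:moments} with $B=9\sqrt\Lambda$ and accuracy $\xi'$. Let $\Gamma=\Gamma(k)$, and let $\theta\le1/10$ be sufficiently small in terms of $k$ and $\zeta$. Define two matrices with $d$ rows, and a scale $\lambda$, by
\[M(z)=\big[\kappa_3(z)^\flat,\dots,\kappa_k(z)^\flat\big],\qquad Y=\big[Y_1^\flat,\dots,Y_k^\flat\big],\qquad\lambda=\frac{2\Gamma}\theta\sqrt{2k\ln(kd^k)} .\]
Note that $M(z)$ is linear in $z$ and that $e^{\lambda^2/2}=\poly_\xi(d)$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Input:} Samples from $D$; accuracy $\xi$; unit vector $e$.\\
{\bf Output:} Reject, or a list of subspaces.
\begin{enumerate}
\item Draw a sample $S$ of size $\poly_\xi(d)$. Reject unless $S$ is $2\theta$-isotropic and satisfies~\eqref{eq:poincare}.
\item Repeat $O(e^{\lambda^2/2}\log(2/\delta))$ times:
\begin{enumerate}
\item Draw $G\sim\N$. Let $V_0$ be spanned by $e$ and the left singular vectors of $[M(G/\lambda),Y]$ with singular value above $2\theta$. Abandon this trial if $\dim V_0>1+2k\Gamma^2/\theta^2$.
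\item For $0\le i<\lceil\theta^{-2}\rceil$, add $V_i$ to the list and set
\[V_{i+1}=V_i+\mathrm{span}\{\kappa_j(u_1,\dots,u_{j-1}):3\le j\le k,\ u_1,\dots,u_{j-1}\in V_i\}.\]
\end{enumerate}
\item For every listed $V$ and every $u$ in a $(\xi')^2$-net of its unit sphere, reject unless $S(u\cdot x\in J)\le2|J|+\xi'$ for all intervals $J$. Return the list.
\end{enumerate}}}

\smallskip Algorithm 1: Find-Surrogates
\end{center}

\begin{lemma}[Capturing the Cumulants]\label{lem:capture}
Suppose $S$ passes Step 1, and fix a unit vector $v$. With high probability some listed $V$ satisfies, for $u=P_Vv$,
\[|\langle\kappa_j,v^{\otimes j}-u^{\otimes j}\rangle|\le(3k+\Gamma)\theta\quad(3\le j\le k),\qquad|\langle Y_j,v^{\otimes j}-u^{\otimes j}\rangle|\le3k\theta\quad(1\le j\le k).\]
\end{lemma}

\begin{proof}
Write $M_i=M(e_i)$. By Lemma~\ref{lem:flat},
\begin{align*}
\Big\|\sum_iM_iM_i^\top\Big\|&=\max_{\|w\|=1}\sum_j\|\kappa_j(w)\|_F^2\le k\Gamma^2,\\
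\Big\|\sum_iM_i^\top M_i\Big\|&=\max_{\sum_j\|\T_j\|_F^2=1}\Big\|\sum_j\kappa_j(\cdot,\cdot,\T_j)\Big\|_F^2\le k\Gamma^2 .
\end{align*}
A Gaussian series $\sum_iG_iM_i$ of $n_1\times n_2$ matrices for which these two quantities are at most $\sigma^2$ has expected norm at most $\sigma\sqrt{2\ln(n_1+n_2)}$~\cite[Theorem 4.1.1]{Tro15}. Hence $\E\|M(G)\|\le\lambda\theta/2$, and the symmetric set $F=\{z:\|M(z)\|\le\lambda\theta\}$ has Gaussian measure at least $1/2$. By symmetry,
\[\Pr[G-\lambda v\in F]=e^{-\lambda^2/2}\,\E[\mathbf 1_F(G)\cosh(\lambda v\cdot G)]\ge\tfrac12e^{-\lambda^2/2}.\]
So with high probability some trial has $\|M(G/\lambda)-M(v)\|\le\theta$. Fix such a trial.

Since $\|[M(v),Y]\|_F^2\le2k\Gamma^2$, this matrix has at most $2k\Gamma^2/\theta^2$ singular values above $\theta$. By Weyl's inequality the trial is not abandoned. Moreover, every $w\perp V_0$ with $\|w\|\le1$ has $\|w^\top[M(v),Y]\|\le3\theta$, and therefore
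\begin{equation}\label{eq:small}
\|\kappa_j(v,w)\|_F\le3\theta,\qquad\|Y_j(w)\|_F\le3\theta .
\end{equation}
The vectors $P_{V_{i+1}}v-P_{V_i}v$ are orthogonal, and their squared norms sum to at most one. So one of them has norm at most $\theta$. Take $V=V_i$ for this $i$, and let $w=v-u$, which is orthogonal to $V_0$.

In $Y_j(v,\dots,v)$, replace $v$ by $u$ one argument at a time. By~\eqref{eq:small} each replacement changes the value by at most $3\theta$. The same holds for $\kappa_j(v,\dots,v)$ as long as its first argument is kept equal to $v$. The last replacement changes the value by $w\cdot\kappa_j(u,\dots,u)$, where the contraction is with $j-1$ copies of $u$. That vector lies in $V_{i+1}$ and has norm at most $\Gamma$, while $\|P_{V_{i+1}}w\|\le\theta$. So the last change is at most $\Gamma\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:find}]
We have $\dim V_{i+1}\le k(\dim V_i)^k$, so all listed dimensions are $O_\xi(1)$ and the running time is $\poly_\xi(d)$. We may assume that $S$ and $D$ agree to within $\xi'$ on all slabs and halfspaces, with or without a condition on the label.

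Suppose $D_x$ is log-concave and $\theta$-isotropic. By~\eqref{eq:gram}, $S$ is $2\theta$-isotropic. By~\eqref{eq:gram} and Fact~\ref{fact:lc}(c),
\[\Var_S\,q\le\E_S(q-\E q)^2\le\tfrac32\Var\,q\le3C_{\rm P}\E\|\nabla q\|^2\le\Lambda\,\E_S\|\nabla q\|^2 .\]
Step 3 passes by Fact~\ref{fact:lc}(a). This proves completeness.

Now let $D$ be arbitrary and suppose the tests pass. Step 1 gives $\E_Sxx^\top\preceq2I$, and (c) follows from Markov's inequality. Take $V$ and $u$ from Lemma~\ref{lem:capture}, put $s=\|v-u\|$, and for $(x,y)\sim S$ let $X=v\cdot x$ and $X'=u\cdot x+sZ$.

\emph{The moments are bounded.} For $\|w\|\le1$ let $m_j=(\E_S|w\cdot x|^j)^{1/j}$. Applying~\eqref{eq:poincare} to $(w\cdot x)^j$ gives $m_{2j}^{2j}\le m_j^{2j}+\Lambda j^2m_{2j}^{2j-2}$, so $m_{2j}\le\max(2m_j,2j\sqrt\Lambda)$. As $m_2\le\sqrt2$, induction over powers of two gives $m_j\le2j\sqrt\Lambda$ for all $j\le k$. The $j$-th absolute moments of $X$ and $X'$ are therefore at most $(3j\sqrt\Lambda)^j\le B^jj!$.

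\emph{The moments are close.} The means of $X$ and $X'$ are at most $2\theta$ in absolute value. Their variances are within $2\theta$ of one, because $\|u\|^2+s^2=1$. Their cumulants of order $j\ge3$ are $\langle\kappa_j,v^{\otimes j}\rangle$ and $\langle\kappa_j,u^{\otimes j}\rangle$. Also, as power series in $a$,
\[\E[ye^{aX}]=\E[e^{aX}]\sum_{j\ge0}\langle Y_j,v^{\otimes j}\rangle\frac{a^j}{j!},\qquad\E[ye^{aX'}]=\E[e^{aX'}]\sum_{j\ge0}\langle Y_j,u^{\otimes j}\rangle\frac{a^j}{j!}.\]
Thus for $j\le k$, the moment $\E[X^j\mathbf 1\{y=b\}]$ is a fixed polynomial in the first $k$ cumulants of $X$ and the numbers $\langle Y_i,v^{\otimes i}\rangle$, $0\le i\le k$. The same polynomial gives the corresponding moment of $X'$. The arguments are $O_k(1)$ by Lemma~\ref{lem:flat} and differ by $O_k(\theta)$ by Lemma~\ref{lem:capture}. For small enough $\theta$, the moments differ by at most $\zeta$.

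\emph{$X'$ is anti-concentrated.} Let $\hat u\in V$ be a unit vector and $u'$ the nearest net point. Then $S(|(\hat u-u')\cdot x|>\xi')\le2(\xi')^2\le\xi'$, so Step 3 gives $S(\hat u\cdot x\in J)\le2|J|+6\xi'$. Either $\|u\|\ge1/2$ or $s\ge1/2$. Conditioning on $Z$ in the first case and on $x$ in the second, we obtain
\begin{equation}\label{eq:anti}
\Pr[X'\in J]\le4|J|+6\xi'\qquad\text{for every interval }J.
\end{equation}

Apply Lemma~\ref{lem:moments}, in both directions, to the laws of $X$ and $X'$ restricted to $\{y=b\}$. With~\eqref{eq:anti}, it shows that $\Pr[X\ge t,y=b]$ and $\Pr[X'\ge t,y=b]$ differ by at most $11\xi'$. Passing from $S$ to $D$ adds at most $2\xi'$, which proves (a). Summing over both labels and both endpoints of $J$ gives $D(v\cdot x\in J)\le4|J|+(6+44+1)\xi'$, which proves (b).
\end{proof}

\subsection{Putting the pieces together}\label{sec:boost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
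We obtain error $\opt/(1-\gamma)+\eps$, and the theorem follows on halving $\gamma$. Set $\rho=\gamma/200$, $H=\lceil2\rho^{-2}\ln(4/\eps)\rceil$ and $\beta=2^{-H}\eps/12$. For $K\subseteq\R^d$ put
\[p_\pm(K)=D(x\in K,\ y=\pm1),\qquad m(K)=\min(p_+(K),p_-(K)),\qquad\Psi(K)=\sqrt{p_+(K)p_-(K)} .\]

Grow a tree from the root cell $\R^d$. At each cell $K$, estimate $p_\pm(K)$ to within $\beta$. Call $K$ \emph{light} if one of the estimates is below $2\beta$. If $K$ is light or has depth $H$, make it a leaf and give it the label with the larger estimate. Otherwise $m(K)\ge\beta$. In that case run Proposition~\ref{prop:weak} on $D|K$, and split $K$ into $K\cap h$ and $K\setminus h$ with the halfspace $h$ it returns. There are at most $2^{H+1}=\poly_\gamma(1/\eps)$ cells, so the time is $\poly_\gamma(d/\eps)$. All cells are convex, so every log-concave marginal is accepted.

For soundness, note that the tree has error at most $\sum_{\text{leaves}}m(K)+2\beta\cdot2^H$. Call an internal cell $K$ \emph{settled} if $D(K)\,\opt(D|K)\ge(1-\gamma)m(K)$. For the analysis, delete all descendants of settled cells. This cannot decrease $\sum_{\text{leaves}}m(K)$, because $m(K)\ge m(K\cap h)+m(K\setminus h)$. The pruned tree has three kinds of leaves.

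The settled leaves are disjoint, and every halfspace errs on mass at least $(1-\gamma)m(K)$ inside each of them. So they contribute at most $\opt/(1-\gamma)$. The light leaves contribute at most $3\beta\cdot2^H=\eps/4$.

The remaining leaves have depth $H$. No internal cell $K$ of the pruned tree is settled, so its halfspace $h$ has advantage at least $\rho$ under $D|K$. With $a=(D|K)_+(h)$ and $b=(D|K)_-(h)$,
\[\frac{\Psi(K\cap h)+\Psi(K\setminus h)}{\Psi(K)}=\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}\le e^{-\rho^2/2}.\]
For the first inequality, let $\Delta_\pm=\sqrt{a(1-b)}\pm\sqrt{b(1-a)}$. The square of its left side is $1-\Delta_-^2$, and $a-b=\Delta_+\Delta_-$ with $\Delta_+\le1$. Since $m\le\Psi$ and $\Psi(\R^d)\le1$, the leaves of depth $H$ contribute at most $e^{-\rho^2H/2}\le\eps/4$. The total error is at most $\opt/(1-\gamma)+\eps$.

This gives failure probability $1/10$. To reduce it to $\tau$, make $O(\log(2/\tau))$ independent runs with accuracy $\eps/2$, and reject if more than half of them reject. Otherwise return the best output on a fresh sample of size $O(\eps^{-2}\log(2/\tau))$. Completeness follows from a Chernoff bound. For any $D$, with probability $1-\tau/2$ fewer than half of the runs output a bad hypothesis, so if we do not reject there is a good one to select.
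\end{proof}

\section{Proper Testable Learning under Gaussian Marginals}

We prove Theorem~\ref{thm:proper} by repeatedly turning a halfspace of error at most $\eta$ into one of error $\opt+O(\gamma\eta)$. Fix $\gamma\in(0,1)$ and $\eta\in(0,1]$. The three lemmas of this section are proved in Appendix~\ref{app:proper}.

\begin{definition}[Good Reference]
A \emph{reference} is a halfspace $h_0=\{u\cdot x\ge z_0\}$ with $\|u\|=1$, $z_0\ge0$ and $\Q(z_0)\ge\eta$. Its \emph{scale} is $\sigma=\eta/\varphi(z_0)$. Let $\B_r(h_0)$ consist of the halfspaces
\[\{(u+w)\cdot x\ge z\}\qquad\text{with }w\perp u,\quad\|w\|\le r\sigma,\quad|z-z_0|\le r\sigma .\]
The reference is \emph{$C$-good} for a halfspace $g$ if $g\in\B_C(h_0)$ and $\err(h_0)\le C\eta$.
\end{definition}

\begin{lemma}[Refining a Reference]\label{lem:refine}
Given a reference $h_0$ and $C\ge1$, a $\poly_{\gamma,C}(d/\eta)$ time algorithm rejects or returns a halfspace $h'$. It accepts $\N$. For each fixed $g$ with $\err(g)\le2\eta$ for which $h_0$ is $C$-good, it guarantees $\err(h')\le\err(g)+5\gamma\eta$.
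\end{lemma}

To recognize good references we use the \emph{profile} of $g=\{v\cdot x\ge t\}$ along $u$, for unit vectors $u,v$. This is the monotone function
\[f(z)=\N(g\mid u\cdot x=z)=\Pr[az+bZ\ge t],\qquad a=u\cdot v,\quad b=\sqrt{1-a^2}.\]

\begin{claim}\label{clm:profile}
If $f(z_0+c_1\sigma)-f(z_0-c_1\sigma)\ge c_2$ with $c_1,c_2>0$, then $g\in\B_C(h_0)$ for some $C=C(c_1,c_2)$.
\end{claim}

\begin{proof}
The hypothesis forces $a>0$. So $g=\{(u+w)\cdot x\ge z\}$ with $w\perp u$, and $f(z')=\Pr[z'+\|w\|Z\ge z]$. If $w\neq0$, then $f$ is $1/(2\|w\|)$-Lipschitz, so $\|w\|\le c_1\sigma/c_2$. Since $f(z_0+c_1\sigma)\ge c_2$ and $f(z_0-c_1\sigma)\le1-c_2$, Chebyshev's inequality gives $|z-z_0|\le c_1\sigma+\|w\|/\sqrt{c_2}$.
\end{proof}

The profile is tied to $D$ by matching moments within slabs, a device used in~\cite{DKK23,GKSV24}.

\begin{lemma}[Slab Test]\label{lem:slab}
Given a unit vector $u$ and $\xi,\eta'\in(0,1]$, there is a $\poly_\xi(d/\eta')$ time test that accepts $\N$ and guarantees
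\[|D(g\cap K)-\N(g\cap K)|\le\xi\,(\N(K)+\eta')\]
for every halfspace $g$ and every slab $K=\{u\cdot x\in J\}$, where $J$ is a possibly unbounded interval.
\end{lemma}

The last lemma treats the case in which the noise is comparable to the mass of the rare label.

\begin{lemma}[Reference Search]\label{lem:reference}
There are $C\ge1$ and $\eta_0>0$, depending only on $\gamma$, such that for $\eta\le\eta_0$ a $\poly_\gamma(d/\eta)$ time algorithm rejects or returns a list of references. It accepts $\N$. For each fixed $g=\{v\cdot x\ge t\}$, $\|v\|=1$, with
\[D(y=1)\le50\eta,\qquad D(g)\le50\eta,\qquad D(x\in g,\ y=1)\ge\gamma\eta,\]
it guarantees that the list contains a $C$-good reference for $g$.
\end{lemma}

\begin{proposition}[Improvement Step]\label{prop:improve}
Given a halfspace $h$, a $\poly_\gamma(d/\eta)$ time algorithm rejects or returns a halfspace $h'$. It accepts $\N$, whatever $h$ is. If $\err(h)\le\eta$, it guarantees $\err(h')\le\opt+7\gamma\eta$.
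\end{proposition}

\begin{proof}
After negating the labels and $h$ if necessary, $\N(h)\le1/2$. The algorithm forms candidates according to the cases below, and selects the best one up to error $\gamma\eta$. Every test it runs accepts $\N$. For the analysis assume $\err(h)\le\eta$, and fix $g=\{v\cdot x\ge t\}$ with $\|v\|=1$ and $\err(g)\le\opt+\gamma\eta\le2\eta$. It suffices to find a candidate of error at most $\err(g)+5\gamma\eta$.

\runin{Case I: $\eta>\eta_0$.}
Run Proposition~\ref{prop:find} with $\xi=\gamma\eta_0$, and take as candidates the halfspaces with normal in a listed subspace. Fixing the best value of $Z$ in a surrogate for $v$ gives a candidate of error at most $\err(g)+2\xi$.

\runin{Case II: $\eta\le\eta_0$ and $\N(h)\ge40\eta$.}
The closure $h_0=\{u\cdot x\ge z_0\}$ of $h$ is a reference. Run the slab test along $u$ with $\xi=1/100$ and $\eta'=\eta$. The boundary of $h_0$ then has mass at most $\eta$, so $\err(h_0)\le2\eta$ and $D(g\triangle h_0)\le4\eta$. Let $J_-$ and $J_+$ be the intervals of Gaussian mass $20\eta$ immediately below and above $z_0$. In each of the two slabs, the test shows that $g\triangle h_0$ has Gaussian mass at most $5\eta$. So the profile $f$ averages at most $1/4$ on $J_-$ and at least $3/4$ on $J_+$.

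On these intervals $\Q$ stays between $\frac12\Q(z_0)$ and $\frac32\Q(z_0)$. The function $\varphi\circ\Q^{-1}$ is concave and nonnegative on $(0,1)$, and $2\Q(z_0)\le1$, so $\varphi\ge\varphi(z_0)/2$ there. Thus $|J_\pm|\le40\sigma$, and $f(z_0+40\sigma)-f(z_0-40\sigma)\ge1/2$. By Claim~\ref{clm:profile}, $h_0$ is $O(1)$-good for $g$, and Lemma~\ref{lem:refine} supplies the candidate.

\runin{Case III: $\eta\le\eta_0$ and $\N(h)<40\eta$.}
Test that $D(h)\le42\eta$. Then $D(y=1)\le43\eta$ and $D(g)\le45\eta$. Run Lemma~\ref{lem:reference} and apply Lemma~\ref{lem:refine} to each listed reference. The candidates are the resulting halfspaces and $\emptyset$. If $D(x\in g,y=1)<\gamma\eta$, then $\err(\emptyset)\le\err(g)+\gamma\eta$. Otherwise some listed reference is $C$-good for $g$, and its refinement is the candidate we need.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
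Let $h^{(0)}=\emptyset$, $\eta_j=2^{-j}$ and $n=\lceil\log_2(1/\eps)\rceil$. For $0\le j\le n$, obtain $h^{(j+1)}$ from $h^{(j)}$ by Proposition~\ref{prop:improve} with parameters $\gamma/28$ and $\eta_j$. Return the best of these halfspaces on a fresh sample. This algorithm accepts $\N$.

Let $j$ be the first index with $\eta_j<4\,\opt$, or $j=n$ if there is none. For $i<j$, the bound $\err(h^{(i)})\le\eta_i$ implies $\err(h^{(i+1)})\le\opt+\eta_i/4\le\eta_{i+1}$. Hence $\err(h^{(j)})\le\eta_j$, and
\[\err(h^{(j+1)})\le\opt+\gamma\eta_j/4\le(1+\gamma)\opt+\eps/4 .\]
The final selection adds at most $\eps/4$. The failure probability is reduced to $\tau$ as in Section~\ref{sec:boost}.
\end{proof}

\section{Additional Remarks Regarding Theorems~\ref{thm:main} and~\ref{thm:proper}}\label{sec:remarks}

\begin{remark}
Our proofs bound $C_\gamma$ by a tower of exponentials in $1/\gamma$ of fixed height, and we have not tried to optimize it. Some growth appears necessary. Setting $\gamma=\eps$ gives error $\opt+2\eps$, which requires complexity $d^{\Omega(1/\eps^2)}$ in the statistical query model even for a Gaussian marginal~\cite{DKPZ21}. We do not know whether $C_\gamma=\poly(1/\gamma)$ is possible in Theorem~\ref{thm:proper}.
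\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:proper} applies Fact~\ref{fact:lc}(c) only to the Gaussian and to the Gaussian conditioned on a slab. These are products of one-dimensional log-concave laws, for which the inequality follows from~\cite{Bob99} by tensorization. The reference search relies on Gaussian tails, and we leave open whether Theorem~\ref{thm:main} holds with a proper hypothesis.
\end{remark}

\appendix
\section*{Appendix}

\section{Omitted Proofs for Weak Learning and Surrogate Search}\label{app:weak}

\subsection{Proof of the Heavy Direction Lemma (Lemma~\ref{lem:heavy})}

Rescale so that $T=1$. Draw a sample whose empirical law $\widehat P$ is within $\alpha/100$ of $P$ on all slabs. Let $\bar x$ be $x$ scaled down to norm $\sqrt d$ if $\|x\|>\sqrt d$, and $\bar x=x$ otherwise. Maximize the concave, $d$-Lipschitz function
\[\phi(\Sigma)=\E_{\widehat P}\min(1,\bar x^\top\Sigma\bar x)\qquad\text{over }\Sigma\succeq0,\ \mathrm{tr}\,\Sigma=2,\]
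to within $\alpha/100$. For $\Sigma=vv^\top+I/d$, every $x$ with $|v\cdot x|\ge1$ has $\bar x^\top\Sigma\bar x\ge1$. So the matrix $\Sigma$ we find has $\phi(\Sigma)\ge0.98\alpha$, and hence $\widehat P(x^\top\Sigma x\ge\alpha/4)\ge0.73\alpha$.

Draw $G\sim\N(0,\Sigma)$ and put $w=G/\|G\|$. If $x^\top\Sigma x\ge\alpha/4$, then $|G\cdot x|\ge\sqrt\alpha/4$ with probability at least $2\Q(1/2)>0.6$. Also $\Pr[\|G\|>3]\le2/9$. Therefore $\widehat P(|w\cdot x|\ge\sqrt\alpha/12)$ has expectation at least $0.73\alpha\,(0.6-2/9)\ge\alpha/4$. It is thus at least $\alpha/5$ with probability at least $\alpha/20$. Repeat $O(\alpha^{-1}\log(2/\delta))$ times and keep the best $w$. Under $P$ the event has probability at least $\alpha/5-\alpha/100\ge\alpha/6$. \qed

\subsection{Proof of the Moment Lemma (Lemma~\ref{lem:moments})}

Let $F(\omega)=\int e^{\mathrm i\omega x}\,d(\mu-\mu')$, so that $|F^{(j)}|\le2B^jj!$ for $j\le k$. Put $\Delta_n(\omega)=\max_{j\le n}|F^{(j)}(\omega)|/(B^jj!)$. Let $1\le n\le k/2$, $j\le n$ and $|a|\le1/(16B)$. Taylor's theorem gives
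\[\frac{|F^{(j)}(\omega+a)|}{B^jj!}\le\Delta_{2n}(\omega)\sum_{i<n}\binom{i+j}i16^{-i}+2\binom{n+j}n16^{-n}\le\Big(\frac{16}{15}\Big)^{n+1}\Delta_{2n}(\omega)+2\cdot4^{-n}.\]
Hence $\Delta_{2n}(\omega)\le3\cdot4^{-2n}$ implies $\Delta_n(\omega+a)\le3\cdot4^{-n}$. Take $k=2^mn$ and $\zeta=4^{-k}$, with $m\ge2$ and $n\ge1$ chosen below. Starting from $\Delta_k(0)\le\zeta$ and making $m$ steps, we get $|F(\omega)|\le3\cdot4^{-n}$ whenever $|\omega|\le\omega_0:=m/(16B)$.

Let $R=2B/\xi$, so that $\mu(|x|>R)\le\xi/2$. If $J=[t,\infty)\cap[-R,R]$ is empty, we are done. Otherwise let $\chi(x)=\max(0,1-\mathrm{dist}(x,J)/\xi)$. Its Fourier transform satisfies $|\widehat\chi(\omega)|\le\min(2R+1,\,4/(\xi\omega^2))$. By Fourier inversion,
\[\Big|\int\chi\,d(\mu-\mu')\Big|\le\frac1{2\pi}\int|\widehat\chi||F|\le\omega_0(2R+1)4^{-n}+\frac3{\xi\omega_0}.\]
Choose $m$, and then $n$, so that this is at most $\xi/2$. Since $\mathbf 1_J\le\chi\le\mathbf 1_{[t-\xi,\infty)}$, the lemma follows. \qed

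\section{Omitted Proofs for Proper Learning}\label{app:proper}

We write $x^\perp$ for the component of $x$ orthogonal to $u$. We use the standard bounds $\Q(z)\le\sqrt{\pi/2}\,\varphi(z)$ for $z\ge0$, and $\varphi(z)/(2z)\le\Q(z)\le\varphi(z)/z$ for $z\ge1$. They imply that every reference satisfies $\sigma(1+z_0)\le3$.

\subsection{Proof of the Slab Test (Lemma~\ref{lem:slab})}

Partition $\R$ into $n=\lceil10/(\xi\eta')\rceil$ intervals $J_i$ of Gaussian mass $1/n$, and let $K_i=\{u\cdot x\in J_i\}$. By sampling, test that $|D(K_i)-1/n|\le\xi/(4n)$. Take $k,\zeta$ from Lemma~\ref{lem:moments} with $B=2$ and accuracy $\xi/10$. On a sample from each $D|K_i$, test that the moment tensors of $x^\perp$ of order at most $k$ are within $\zeta$ of their Gaussian values in Frobenius norm. Under $\N$, the vector $x^\perp$ is independent of $u\cdot x$, so these tests accept $\N$.

Suppose the tests pass. Since $k$ is even, the matched moments give the bounds on absolute moments that Lemma~\ref{lem:moments} requires. By that lemma and the VC inequality, for every unit $w\perp u$ the law of $w\cdot x$ under $D|K_i$ is within $\xi/4$ of $\N(0,1)$ in Kolmogorov distance. Let $g=\{a\,u\cdot x+b\,w\cdot x\ge t\}$ have profile $f$; the other halfspaces are pointwise limits of these. Replacing $u\cdot x$ by its extreme values on $J_i$ shows that $D(g\mid K_i)$ is within $\xi/4$ of the interval $[\inf_{J_i}f,\sup_{J_i}f]$. This interval contains $\N(g\mid K_i)$. If $\omega_i$ is its length, then
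\[|D(g\cap K_i)-\N(g\cap K_i)|\le(\xi/2+\omega_i)/n ,\]
and $\sum_i\omega_i\le1$ because $f$ is monotone. A slab $K$ is a union of some $K_i$ and parts of at most two more, and each part contributes at most $2/n$. The total discrepancy is at most $\xi\N(K)/2+5/n\le\xi(\N(K)+\eta')$. \qed

\subsection{Proof of the Refinement Lemma (Lemma~\ref{lem:refine})}

Set $\alpha=\gamma/C$, $r=12C/\sqrt\alpha$ and $\nu=\alpha\gamma/100$. For a constant $R\ge2r$, define the band $K=\{|u\cdot x-z_0|\le R\sigma\}$. For $w\perp u$ with $\|w\|\le r\sigma$, define the wedge
\[W_w=\{x\notin K:\ |w\cdot x|\ge|u\cdot x-z_0|-r\sigma\}.\]
Outside $K$, a halfspace in $\B_r(h_0)$ with normal $u+w$ can differ from $h_0$ only on $W_w$. Since $\sigma\varphi(z_0+\ell\sigma)\le\eta e^{3|\ell|}$,
\[\N(W_w)\le2\eta\int_{|\ell|>R}e^{3|\ell|}\,\Q(|\ell|/r-1)\,d\ell\le\nu\eta\]
for a large enough $R=R(\gamma,C)$. Also $\sigma\varphi(z_0+\ell\sigma)\ge e^{-9/2}\eta$ for $\ell\in[-1,0]$, so $e^{-9/2}\eta\le\N(K)\le2Re^{3R}\eta$. Test that $D(K)$ is within a factor of two of $\N(K)$.

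Draw a sample that estimates the mass of all wedges to within $\nu\eta$. To \emph{check} $w$ means to reject if the empirical mass of $W_w$ exceeds $2\nu\eta$. Under $\N$ all checks pass, and a passed check implies $D(W_w)\le3\nu\eta$. Write $\err_K$ and $\err_{K^c}$ for the error mass inside and outside $K$. Write $g=\{(u+w)\cdot x\ge z\}$ as in the definition of $\B_C(h_0)$.

\runin{Outside the band.}
We certify that
\begin{equation}\label{eq:outside}
\err_{K^c}(h_0)\le\err_{K^c}(g)+\gamma\eta .
\end{equation}
Let $\mathcal E$ be the event that $h_0$ errs. An estimate of $D(\mathcal E)$ shows either that $D(\mathcal E)\le\gamma\eta$, which gives~\eqref{eq:outside}, or that $D(\mathcal E)\ge\gamma\eta/2$. In the second case define
\[\tilde x=\frac{C\sigma\,x^\perp}{|u\cdot x-z_0|-C\sigma}\quad\text{for }x\notin K,\qquad\tilde x=0\quad\text{for }x\in K .\]
Apply Lemma~\ref{lem:heavy} to the law of $\tilde x$ under $D|\mathcal E$, with parameters $\alpha$ and $T=1$. For the direction $w_1$ that it returns, check $w_2=r\sigma w_1^\perp$.

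Suppose~\eqref{eq:outside} fails. Then the event that $\mathcal E$ holds and $x\in(g\triangle h_0)\setminus K$ has mass above $\gamma\eta\ge\alpha D(\mathcal E)$. On this event $|w\cdot x|\ge|u\cdot x-z_0|-C\sigma>0$, so $w\ne0$ and $|w\cdot\tilde x|\ge\|w\|$. By Lemma~\ref{lem:heavy}, the event $\{|w_1\cdot\tilde x|\ge\sqrt\alpha/12\}$ has mass at least $\alpha\gamma\eta/12>3\nu\eta$ under $D$. This event is contained in $W_{w_2}$, so the check rejects.

\runin{Inside the band.}
Shift and rescale the coordinate $u\cdot x$ so that $\N|K$ becomes isotropic. In these coordinates run Proposition~\ref{prop:find} on $D|K$, with $e=u$ and $\xi=\gamma/(8Re^{3R})$. Then $2\xi D(K)\le\gamma\eta$. For every listed $V$, check all vectors in $V\cap u^\perp$ of norm at most $r\sigma$; this is a search with a constant number of parameters. Return, up to error $\gamma\eta$, the best halfspace under $D$ whose normal lies in a listed subspace.

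In the new coordinates the normal of $g$ is $\bar\sigma u+w$ for some $\bar\sigma>0$. Let $V$ be a listed surrogate for its direction. Since $u\in V$, the projection of this normal onto $V$ is $\bar\sigma u+P_Vw$, and $P_Vw\perp u$. In the original coordinates, the surrogate property therefore says that the halfspaces
\[g_\ell=\{(u+P_Vw)\cdot x+\ell\,\|w-P_Vw\|\ge z\}\]
satisfy $\E\,\err_K(g_Z)\le\err_K(g)+\gamma\eta\le3\eta$. We have $\Pr[|Z|\le2/\sqrt\gamma]\ge1-\gamma/4\ge(1+\gamma/3)^{-1}$. So some $\ell$ with $|\ell|\le2/\sqrt\gamma$ has $\err_K(g_\ell)\le\err_K(g)+2\gamma\eta$.

As $C(1+2/\sqrt\gamma)\le r$, this $g_\ell$ lies in $\B_r(h_0)$. The vector $P_Vw$ was checked, so $\err_{K^c}(g_\ell)\le\err_{K^c}(h_0)+\gamma\eta$. With~\eqref{eq:outside} we get $\err(g_\ell)\le\err(g)+4\gamma\eta$. The normal of $g_\ell$ lies in $V$, so the output has error at most $\err(g)+5\gamma\eta$. \qed

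\subsection{Proof of the Reference Search Lemma (Lemma~\ref{lem:reference})}

Set $L=\lceil\ln(2/(\gamma\eta))\rceil$, $T=100/\sqrt\gamma$ and $c=\Q(T)$. Define $z_0$ by $\Q(z_0)=\eta$, and let $\sigma=\eta/\varphi(z_0)$. Choose $\eta_0$ small enough that $z_0\ge1$, $z_0\ge200\sigma/c$ and $200\eta/c\le1/2$. Then $1/(2z_0)\le\sigma\le1/z_0$ and $z_0\le\sqrt{2L}$. The algorithm is as follows.
\begin{enumerate}
\item Estimate $p=D(y=1)$ to within $\gamma\eta/4$, and return the empty list if the estimate is below $3\gamma\eta/4$. From here on $p\ge\gamma\eta/2\ge e^{-L}$.
\item Let $\widehat\Sigma$ be the empirical second moment matrix of a sample from $D_+$. Let $U$ be the span of its top $\min(4L,d)$ eigenvectors. Reject if $\mathrm{tr}(P_U\widehat\Sigma)>12L$.
\item Repeat $O(L(100/\gamma)^L\log(2/\delta))$ times. Draw $x_1,\dots,x_L\sim D_+$, and let $m=\frac1L\sum_iP_Ux_i$. Take a unit vector $u\in U$ with $m=\|m\|u$. Run the slab test along $u$ with $\xi=c/8$ and $\eta'=\eta/L$, and add $\{u\cdot x\ge z_0\}$ to the list.
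\end{enumerate}
The running time is $\poly_\gamma(d/\eta)$.

\runin{Completeness.}
Let $D_x=\N$. For every subspace $U$ of dimension at most $4L$, Jensen's inequality gives
\[\E_{D_+}\|P_Ux\|^2\le4\ln\big(p^{-1}\E_\N e^{\|P_Ux\|^2/4}\big)\le4(L+2L\ln2)\le10L .\]
Since $\E_{D_+}\|x\|^4=O(d^2/p)$, polynomially many samples give $\|\widehat\Sigma-\E_{D_+}xx^\top\|\le1/2$. So Step 2 passes, and so do the slab tests.

\runin{A successful trial.}
Now let $D$ and $g$ satisfy the hypotheses. Then Step 1 does not stop, and $D_+(g)\ge\gamma/50$. If Step 2 passes, all eigenvalues of $\widehat\Sigma$ on $U^\perp$ are at most $3$. Let $v'=v-P_Uv$ and
\[A=\{x\in g:\ |v'\cdot x|\le T\|v'\|,\ \|P_Ux\|^2\le T^2L\}.\]
By Markov's inequality, the last two conditions exclude empirical mass at most $15/T^2$. By the VC inequality, $D_+(A)\ge\gamma/100$, and hence $D(x\in A,y=1)\ge\gamma^2\eta/100$.

Let $\mu=\E_{D_+}[P_Ux\mid A]$, and condition on $x_1,\dots,x_L\in A$. The variable $\|m\|^2-m\cdot\mu$ is at least $-T^2L$, and its mean is $\E\|m-\mu\|^2\le T^2$. By Markov's inequality it is at most $2T^2$ with probability at least $1/(L+2)$. So with high probability some trial has
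\begin{equation}\label{eq:trial}
x_1,\dots,x_L\in A\qquad\text{and}\qquad\|m\|^2\le m\cdot\mu+2T^2 .
\end{equation}
We show that the reference $h_0$ from this trial is good. Let $f$ be the profile of $g$ along its direction $u$.

\runin{The profile is large slightly above $z_0$.}
The slab test gives $D(u\cdot x\ge z)\le2\Q(z)+\eta/L$. Since $u\in U$, we have $u\cdot\mu=\E_{D_+}[u\cdot x\mid A]$, and $u\cdot x\le T\sqrt L$ on $A$. Hence
\[u\cdot\mu\le z_0+\frac{100}{\gamma^2\eta}\int_{z_0}^{T\sqrt L}\Big(2\Q(z)+\frac\eta L\Big)dz\le z_0+\frac{100}{\gamma^2}\Big(\frac2{z_0}+\frac T{\sqrt L}\Big)=z_0+O_\gamma(\sigma).\]
If $\|m\|>z_0$, then~\eqref{eq:trial} gives $\|m\|\le u\cdot\mu+2T^2/z_0$. In either case $\|m\|\le z_0+O_\gamma(\sigma)$.

Each $x_i\in A$ satisfies $v\cdot P_Ux_i\ge t-T\|v'\|$, so $v\cdot m\ge t-T\|v'\|$. Since $u\in U$, we also have $b=\sqrt{1-(u\cdot v)^2}\ge\|v'\|$. Therefore
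\[f(\|m\|)=\Pr[v\cdot m+bZ\ge t]\ge\Q(T)=c .\]

\runin{The profile is small slightly below $z_0$.}
If a slab $K$ along $u$ has $\N(K)\ge200\eta/c$, then the slab test gives
\[\N(g\mid K)\le\frac{50\eta}{\N(K)}+2\xi\le\frac c2 .\]
Taking $K=\{u\cdot x\le0\}$ and comparing with $f(\|m\|)\ge c$ shows that the monotone function $f$ is nondecreasing. Now let $z_1=z_0-200\sigma/c\ge0$ and $K=\{z_1\le u\cdot x\le z_0\}$. Its Gaussian mass is at least $(z_0-z_1)\varphi(z_0)=200\eta/c$, so $f(z_1)\le c/2$.

Thus $f(z_0+c_1\sigma)-f(z_0-c_1\sigma)\ge c/2$ for some $c_1=O_\gamma(1)$. Claim~\ref{clm:profile} gives $g\in\B_C(h_0)$ with $C=O_\gamma(1)$. Finally, $\err(h_0)\le D(y=1)+D(h_0)\le53\eta$. Taking $C\ge53$, the reference $h_0$ is $C$-good for $g$. \qed

\end{document}
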